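\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{The exact minimax risk of high-dimensional count prediction\\
via exponential weights with a variance component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts are commonly predicted by $\exp(X^\top\theta)$, with $\theta$ sparse when the
dimension $d$ exceeds the sample size $n$. For sparsity $s$, Mai (2024) bounded the
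excess squared risk by an unspecified multiple of $s\log(n\sqrt d/s)/n$, for bounded or
sub-gamma losses. We improve this result in two ways. First, we obtain the rate
$\xi=s\log(ed/s)/n$ for any design, from a single second-moment inequality. Second, for
standard Gaussian covariates and a log-linear mean, we determine the minimax excess risk
including its constant. If the conditional variance is at most $\mu+\kappa\mu^2$ and
$B=\|\theta^*\|$, this risk is asymptotic to $e^{2B^2}\tau_*$, where
$\E\log\{1+\tau_*\mu/(1+\kappa\mu)\}=2\xi$. The norm $B$ may diverge, past the point at
which the Fisher information ceases to govern the risk. The upper bound is attained by
an exponential weights procedure that adapts to $s$ and $B$ and needs four conditional
moments but no likelihood. The lower bound holds for all predictors in the Poisson and
negative binomial models.
\end{abstract}

\section{Introduction}

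Responses such as read counts, species abundances and lengths of stay are usually
modelled through a log-linear mean $\mu=\exp(X^\top\theta)$. The variance is $\mu$ in
Poisson regression and $\mu+\kappa\mu^2$ in negative binomial (NB) regression
\cite{MN}. With more features than observations, one assumes that only $s$ coefficients
are nonzero. The exponential link makes this problem different from sparse linear
regression. The means may spread over many orders of magnitude, so an unspecified
constant that depends on their range can matter as much as the rate.

Mai \cite{Mai} studied the risk $R(\theta)=\E(Y-e^{X^\top\theta})^2$ and a Gibbs
posterior with a scaled Student prior. The main result there, Theorem 3.2, is an excess
risk bound of order $\{s\log(n\sqrt d/s)+\log(2/\varepsilon)\}/n$. It assumes a bounded
and Lipschitz loss, a Bernstein condition, a moment bound on $X$ and an $\ell_1$ bound on
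$\theta$, and its constant depends on all of them. A variant allows sub-gamma losses.
Neither version applies to Poisson or NB regression with Gaussian covariates, the models
simulated in \cite{Mai}, because the loss differences then have no exponential moment.

Other work on this problem also gives rates up to constants. Penalized likelihood
attains $s\log(ed/s)/n$ in Kullback--Leibler risk when the means are suitably bounded
\cite{AG,ZA}. The $\rho$-estimators of \cite{BC} need no such bound, for a Hellinger
loss. Improper procedures avoid the Bernstein condition for bounded responses \cite{RST}
and, for linear predictors, when $\E(Y^2|X)$ is bounded \cite{MVZ}. Recently, Lerasle and
Roche \cite{LR} tracked the signal strength $B$ for the Poisson maximum likelihood
estimator with Gaussian design and $n\gtrsim d$. They obtain the classical order $d/n$ in
likelihood loss for sample sizes exponentially large in $B^2$, and identify an
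intermediate regime below that. Sharp constants are available for sparse \emph{linear}
regression with Gaussian design, where the minimax risk is asymptotic to
$2\sigma^2s\log(d/s)/n$ \cite{SC,GGWM}. Sharp thresholds in terms of mutual information
are known for support recovery and for Bayes estimation under a given prior
\cite{ScC,RXZ,LBM}. They do not provide a procedure that is optimal uniformly over sparse
vectors and over an unknown response law.

We first show that the second-moment inequality on which the fast rates of \cite{Mai}
rest is sufficient by itself. It gives the rate $\xi=s\log(ed/s)/n$ with a universal
constant (Theorem \ref{thm:rate}). Our main result goes from the rate to the risk itself.
For $X\sim\mathcal N(0,I_d)$, the minimax excess risk is
\begin{equation}\label{eq:main}
(1+o(1))\,e^{2B^2}\tau_*,\qquad\text{where}\quad
\E\log\Big(1+\frac{\tau_*\,e^{BZ}}{1+\kappa e^{BZ}}\Big)=2\xi,\quad Z\sim\mathcal N(0,1),
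\end{equation}
throughout the range $1\lesssim B\lesssim\sqrt{\log(1/\xi)}$ (Theorems \ref{thm:upper} and
\ref{thm:lower}). For Poisson counts and moderate $B$ this is $2e^{3B^2/2}\xi$. Beyond
$B^2=2\log(1/\xi)$ the dependence on $\xi$ changes, and we find the constant there too. We
are not aware of an earlier sharp minimax constant for sparse log-linear count
prediction, even for fixed $B$.

Several ingredients are borrowed. Our first estimator follows the truncated min--max
method of \cite{AC} and penalized $\rho$-estimation \cite{BB}, and is analysed by offset
symmetrization \cite{LRS}. The second uses the working response of iteratively
reweighted least squares \cite{MN} and a prior on supports similar to those of
\cite{AL,RT}. That a quadratic criterion can reach the Gaussian capacity under
non-Gaussian noise is known in coding theory \cite{Lap}. Lower bounds through information
densities and overlaps appear in \cite{ScC,RXZ}. The device behind the sharp upper bound
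is a variance component with a flat prior. It lets us integrate out the irrelevant
covariates exactly, and it prevents the largest counts from receiving too much weight.

Section \ref{sec:method} describes the problem and the procedures. Section
\ref{sec:theory} states the results, Section \ref{sec:examples} evaluates
\eqref{eq:main} in the Poisson and NB models, and Section \ref{sec:conclusion} concludes.
Appendix \ref{sec:proofs} contains all proofs.

\section{Problem and method}\label{sec:method}

\subsection{Problem statement}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)\in\mathbb N\times\R^d$. Put
\[
\mu_\theta=e^{X^\top\theta},\qquad \ell(\theta)=(Y-\mu_\theta)^2,\qquad
R(\theta)=\E\,\ell(\theta).
\]
For a general predictor $f$, put $R(f)=\E(Y-f(X))^2$. Let $\theta^*$ minimize $R$ over a
given Borel set $\Theta\subset\R^d$, and write $R^*=R(\theta^*)<\infty$ and
$\mu^*=\mu_{\theta^*}$. Throughout, $\|\theta^*\|_0\le s$ and $1\le s<n\le d$. The norm
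$\|\cdot\|$ is Euclidean, and
\[
\Gamma(j)=j\log(ed/j),\quad\Gamma(0)=0,\qquad k=\Gamma(s),\qquad \xi=k/n .
\]

For a given dispersion $\kappa\ge0$, let $V(\mu)=\mu+\kappa\mu^2$ and
$w(x)=e^x/(1+\kappa e^x)$. In the \emph{NB model}, $Y$ given $X$ is negative binomial
with mean $\mu^*$ and variance $V(\mu^*)$. For $\kappa=0$ this means Poisson. For
$b,\tau\ge0$ and $Z\sim\mathcal N(0,1)$, define
\[
I_b(\tau)=\tfrac12\,\E\log\{1+\tau w(bZ)\},\qquad
m_b(\tau)=2\tau I_b'(\tau)=\E\frac{\tau w(bZ)}{1+\tau w(bZ)} .
\]
The function $I_b$ is concave and increases from $0$ to $\infty$. With $B=\|\theta^*\|$,
let $\tau_*$ be the solution of $I_B(\tau_*)=\xi$.

\subsection{A pairwise comparison estimator}\label{sec:pair}

Let $\psi(x)=\max(-1,\min(x,1))$ and $\pen(\theta)=c_0\Gamma(\|\theta\|_0)/n$, where $c_0$
is a large universal constant. Write $P_n$ for the sample average. For a symmetric weight
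$W>0$, set
\[
D_n(\theta,\theta')=P_n\,\psi\Big(\frac{\ell(\theta)-\ell(\theta')}
{W(\mu_\theta,\mu_{\theta'})}\Big),\qquad
\crit(\theta)=\sup_{\theta'\in\Theta}\{D_n(\theta,\theta')-\pen(\theta')\}+\pen(\theta).
\]
Let $\tilde\theta$ be any estimator that minimizes $\crit$ over $\Theta$ up to $1/n$. We
use either a constant weight or
\begin{equation}\label{eq:W}
W(\mu,\mu')=4\{V(\mu)+V(\mu')+(\mu-\mu')^2\}.
\end{equation}

\subsection{Exponential weights with a variance component}\label{sec:ewa}

Fix $\eta\in(0,1/2]$, and put $\lambda=1-\eta$ and $N=\lfloor\lambda n\rfloor$. Compute a
pilot $\tilde\theta$ as above from the last $n-N$ observations, with $\Theta=\R^d$ and the
weight \eqref{eq:W}. If $\tilde\theta=0$, return $0$. Otherwise let $\tilde S$ be its
support, $\tilde B=\|\tilde\theta\|$ and $u=\tilde\theta/\tilde B$. Write
$h_\perp=h-(u^\top h)u$ for $h\in\R^d$. For $i\le N$, define
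\[
U_i=Y_ie^{-X_i^\top\tilde\theta}-1,\qquad v_i=e^{-X_i^\top\tilde\theta}+\kappa,\qquad
Z_i=X_i^\top u,\qquad a_i(\tau)=\frac{\tau}{v_i+\tau}.
\]
For a correction $\delta\in\R^d$ and a variance component $\tau\ge0$, put
\[
L(\tau)=\frac12\sum_{i\le N}\log\Big(1+\frac\tau{v_i}\Big),\qquad
Q(\delta,\tau)=\frac12\sum_{i\le N}\frac{(U_i-X_i^\top\delta)^2}{v_i+\tau},\qquad
\Lambda=\lambda L+\lambda^2Q .
\]

The prior $\pi$ is defined as follows. Draw $T\subset\{1,\dots,d\}$ with probability
proportional to $|T|!\,(2d)^{-|T|}$, and independently draw $\varsigma$ uniformly on
$(0,1)$. The coordinates of $\delta$ in $T\cup\tilde S$ are independent
$\mathcal N(0,\varsigma^2)$, and the others are zero. The Gibbs posterior is
\[
\hat\rho(\mathrm d\delta,\mathrm d\tau)\propto
e^{-\Lambda(\delta,\tau)}\,\pi(\mathrm d\delta)\,\mathrm d\tau
\qquad\text{on }\R^d\times[0,\infty).
\]
It is proper when $\lambda N>2$.

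The risk is especially sensitive to errors in the direction $u$, so we estimate that
coordinate separately. For a tuning parameter $K\in(0,N)$, let $\check\tau$ solve
$Nm_{\tilde B}(\check\tau)=K$. Draw $(\delta,\tau)\sim\hat\rho$ and return
\begin{equation}\label{eq:est}
\hat\theta=\tilde\theta+\delta_\perp+\hat\gamma u,\qquad
\hat\gamma=\frac{\sum_{i\le N}a_i(\check\tau)Z_iU_i}{\sum_{i\le N}a_i(\check\tau)Z_i^2}.
\end{equation}
Probabilities involving $\hat\theta$ refer to both the data and this draw.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

\begin{assume}[second moment]\label{as:second}
There are $H>0$ and $\Delta\ge0$ such that, for all $\theta\in\Theta$,
\[
\E\{\ell(\theta)-\ell(\theta^*)\}^2\le H\{R(\theta)-R^*+\Delta\}<\infty .
\]
\end{assume}

\begin{assume}[mean and variance]\label{as:mv}
$\E(Y|X)=\mu^*$ and $\Var(Y|X)\le V(\mu^*)$.
\end{assume}

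\begin{assume}[Gaussian design]\label{as:gauss}
$X\sim\mathcal N(0,I_d)$, the law of $Y$ given $X$ depends only on $X^\top\theta^*$, and
$\E\{(Y-\mu^*)^4|X\}\le H_4\{V(\mu^*)+V(\mu^*)^2\}$ for a fixed constant $H_4$.
\end{assume}

\begin{assume}[asymptotic regime]\label{as:regime}
The quantities $d,s,B,\kappa$ may depend on $n$. As $n\to\infty$ we have $s\to\infty$ and
$\xi\to0$, and for a fixed constant $A\ge1$,
\[
\kappa\le A,\qquad 1/A\le B^2\le A\log(1/\xi).
\]
\end{assume}

Assumption \ref{as:second} involves no regression model. With $\Delta=0$ it is the first
of the moment conditions in Assumption 5 of \cite{Mai}. It is also the inequality with
which the proof of Theorem 3.2 of \cite{Mai} begins. If the loss differences are merely
bounded by $C$, as in Theorem 3.1 there, it holds with $H=C\sqrt n$ and
$\Delta=C/\sqrt n$.

The other three assumptions are used instead of Assumption \ref{as:second}. The moment
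conditions hold in the NB model, whose fourth central moment is $V+(3+6\kappa)V^2$. They
also hold for Poisson counts whose mean is multiplied by an independent random effect with
a fixed law having mean one, variance $\kappa$ and a finite fourth moment. This covers
zero-inflated and Poisson--lognormal responses.

\subsection{Fast rate under a second moment}

\begin{theorem}\label{thm:rate}
There is a universal constant $C$ such that, for every law of $X$ and every
$\varepsilon\in(0,1)$, each of the following holds with probability at least
$1-\varepsilon$.

(i) Under Assumption \ref{as:second}, with $W\equiv H$,
\[
R(\tilde\theta)-R^*\le C\Big\{\Delta+H\,\frac{s\log(ed/s)+\log(2/\varepsilon)}n\Big\}.
\]

(ii) Under Assumption \ref{as:mv}, with the weight \eqref{eq:W},
\[
\E_X\frac{(\mu_{\tilde\theta}-\mu^*)^2}{W(\mu_{\tilde\theta},\mu^*)}
+\frac{\Gamma(\|\tilde\theta\|_0)}n\le C\,\frac{s\log(ed/s)+\log(2/\varepsilon)}n .
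\]
\end{theorem}

The estimator uses neither $s$ nor $\varepsilon$, so bounds in expectation follow by
integration. Part (i) gives the guarantees of Theorems 3.1--3.3 of \cite{Mai}, for a
different estimator. It needs no bound on $\|\theta^*\|_1$ or $\E\|X\|$ and no moment of
the loss beyond the second. It also replaces $\log(n\sqrt d/s)\asymp\log d$ by
$\log(ed/s)$. Part (ii) is an analogue of the Hellinger bound of \cite{BC} that needs
only a variance function. It controls the pilot in Section \ref{sec:ewa}.

\begin{rmk}
The Lipschitz condition in \cite{Mai} is stated in $L^1$ but used in $L^2$, and our
comparison refers to the $L^2$ form. The $L^1$ form does not suffice for a fast rate. Take
$d=2n$, $a=1/\lceil n^{1/3}\rceil$, $X=(a,0,\dots,0)$ and $Y\in\{0,1/a\}$ with mean
$e^{\pm a}$. Assumptions 1--4 of \cite{Mai} then hold on $\{\|\theta\|_1\le2\}$ with
absolute constants. The two laws have Kullback--Leibler divergence $O(a^3)=O(1/n)$, so
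every predictor has expected excess risk at least of order $n^{-2/3}$ under one of them.
\end{rmk}

\subsection{Exact minimax risk}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:mv}, \ref{as:gauss} and \ref{as:regime} hold. Fix
$\eta\in(0,1/2]$, and take $K$ with $K/\log n\to\infty$ and $K=O(k)$. There is a constant
$C_A$, depending only on $A$, such that the estimator \eqref{eq:est} satisfies
\[
\P\big\{R(\hat\theta)-R^*\le(1+C_A\eta)\,e^{2B^2}\tau_*\big\}\to1 .
\]
The convergence is uniform over all such laws with $\|\theta^*\|_0\le s$ and
$\|\theta^*\|=B$.
\end{theorem}

The choice $K=\log n\,\log\log n$ is admissible for all $s\ge\log\log n$. With it, the
procedure uses neither $s$ nor $B$. The next result shows that knowing $s$, $B$ and the
likelihood would not help, even if predictors of arbitrary form are allowed.

\begin{theorem}\label{thm:lower}
Consider the NB model with $X\sim\mathcal N(0,I_d)$, under Assumption \ref{as:regime}. For
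every $\varepsilon\in(0,1)$,
\[
\inf_{\hat f}\ \sup_{\|\theta^*\|_0\le s,\ \|\theta^*\|=B}
\P\big\{R(\hat f)-R^*\ge(1-\varepsilon)\,e^{2B^2}\tau_*\big\}\to1,
\]
where the infimum is over all, possibly randomized, predictors built from the sample.
\end{theorem}

For a class of laws, let $\mathcal M_n(\varepsilon)$ be the infimum of all $r$ such that
some predictor has excess risk at most $r$, with probability at least $1-\varepsilon$,
under every law in the class. Taking $K=k$ and $\eta$ arbitrarily small gives the
following.

\begin{cor}\label{cor:minimax}
Let Assumption \ref{as:regime} hold and let $H_4\ge3+6A$. Consider the laws satisfying
Assumptions \ref{as:mv} and \ref{as:gauss} with $\|\theta^*\|_0\le s$ and
$\|\theta^*\|=B$. For this class, and also for its NB subclass,
\[
\mathcal M_n(\varepsilon)=(1+o(1))\,e^{2B^2}\tau_*
\qquad\text{for every fixed }\varepsilon\in(0,1).
\]
\end{cor}

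Thus the Poisson and NB laws are asymptotically least favourable for their variance
functions.

\section{The Poisson and negative binomial models}\label{sec:examples}

\begin{prop}\label{prop:explicit}
Let Assumption \ref{as:regime} hold, let $B_c=\sqrt{2\log(1/\xi)}$, and let $\beta$ be
fixed. If $\kappa>0$ is fixed, then $\tau_*\sim2\xi/\E w(BZ)$. If $\kappa=0$, then
\[
\tau_*\sim
\begin{cases}
2\xi\,e^{-B^2/2}&\text{if }B\le\beta B_c,\ \beta<1,\\
4\xi^2&\text{if }B=B_c,\\
\big\{4\xi^2\sin(\pi/\beta)\sqrt{\log(1/\xi)/\pi}\,\big\}^{\beta}
&\text{if }B=\beta B_c,\ \beta>1 .
\end{cases}
\]
\end{prop}

Since $\E(\mu^*)^2=e^{2B^2}$, the number $\tau_*$ is the minimax excess risk relative to
the size of the signal. The quantity $\E w(BZ)$ is the Fisher information in directions
orthogonal to $\theta^*$. For fixed $\kappa>0$, and for Poisson counts with $\beta<1$,
$\tau_*$ is therefore the linear-model value $2\sigma^2\xi$ with $\sigma^2$ replaced by the
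inverse information. For $\beta>1$ that substitution would give $2\xi^{1+\beta^2}$,
whereas the true value is the much larger $\xi^{2\beta+o(1)}$. In this range the Fisher
information comes from observations too rare to locate the support. The change at $B_c$
resembles the freezing transition of the random energy model \cite{Der}.

\section{Conclusion}\label{sec:conclusion}

One second-moment inequality suffices for the rate $s\log(ed/s)/n$ in sparse count
prediction. With Gaussian covariates and a log-linear mean, the minimax risk is given to
first order by the scalar equation \eqref{eq:main}, and exponential weights with a
variance component attain it. The exact result is asymptotic and holds in probability. It
uses the isotropic Gaussian design and a given value of $\kappa$. We make no claim that
either procedure can be computed in polynomial time. Correlated designs, unknown
dispersion and efficient computation are left for future work.

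\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof for the fast rate}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
Write $P$ for expectation over $(Y,X)$, and put
$\phi_\theta=\{\ell(\theta)-\ell(\theta^*)\}/W(\mu_\theta,\mu^*)$ and
$g_\theta=\psi(\phi_\theta)$.

\medskip\noindent\textit{Step 1, a moment inequality.} In both cases,
\begin{equation}\label{eq:mom}
P\phi_\theta^2\le P\phi_\theta+\Delta',
\end{equation}
with $\Delta'=\Delta/H$ in (i) and $\Delta'=0$ in (ii). For (ii), let
$D=\mu_\theta-\mu^*$. Given $X$, the loss difference has mean $D^2$ and second moment at
most $D^4+4D^2V(\mu^*)\le D^2W$, which gives \eqref{eq:mom}. Since
$|\psi(x)-x|\le x^2/4$ and $|\psi(x)|\le|x|$, we obtain
\begin{equation}\label{eq:drift}
P(g_\theta-g_\theta^2/4)\ge P\phi_\theta-\tfrac12P\phi_\theta^2
\ge\tfrac12(P\phi_\theta-\Delta')\ge-\Delta'.
\end{equation}

\noindent\textit{Step 2, a uniform deviation bound.} Fix a set $T$ of $j$ coordinates. Let
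$G_T$ be the supremum of $n\{P(g_\theta-g_\theta^2/4)-P_ng_\theta\}$ over $\theta$
supported in $T$. We claim that
\begin{equation}\label{eq:GT}
\E e^{G_T/11}\le e^{C\Gamma(j)} .
\end{equation}
For $j>n$ this is clear from $G_T\le2n$. Otherwise put $h=g-g^2/8$, so that
\[
P(g-g^2/4)-P_ng=(P-P_n)h-\tfrac18(P+P_n)g^2 .
\]
Introduce an independent copy of the sample, denoted by primes, and independent random
signs $\sigma_i$. Jensen's inequality and symmetry give
\[
\E e^{G_T/11}\le\E\sup_\theta e^{\Psi_\theta/11},\qquad
\Psi_\theta=\sum_{i\le n}\big\{\sigma_i(h'_{\theta,i}-h_{\theta,i})
-\tfrac18(g_{\theta,i}^2+g_{\theta,i}'^2)\big\}.
\]
For fixed $\theta$ we have $\E_\sigma e^{\Psi_\theta/11}\le1$, because
$\cosh x\le e^{x^2/2}$, $|h|\le\frac98|g|$ and $1/11\le8/81$. This settles $j=0$.

Let $1\le j\le n$. At each of the $2n$ data points, $\phi_\theta$ is a continuous ratio of
two polynomials of degree at most two in $\mu_\theta$. It is therefore constant, or takes
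each value at most twice. Cut the axis of $X_i^\top\theta$ wherever a nonconstant
$\phi_\theta$ equals a multiple of $1/\lceil n/j\rceil$ in $[-1,1]$. This produces at most
$20n^2/j$ hyperplanes in $\R^T$. By Lemma \ref{lem:std}(a) they form at most
$(40en^2/j^2)^j$ faces. Within one face, each $g_{\theta,i}$ and $g'_{\theta,i}$ varies by
at most $j/n$, so $\Psi_\theta$ varies by at most $3j$. Choosing one point in each face and
using $n\le d$ proves \eqref{eq:GT}.

We have $\sum_Te^{-2\Gamma(|T|)}\le\sum_{j\geq 0}e^{-j}<2$. Markov's inequality and a union
bound show that, with probability at least $1-\varepsilon$,
$G_T\le C_0\{\Gamma(|T|)+\log(2/\varepsilon)\}$ for all $T$, with $C_0$ universal. Take
$c_0=2C_0$ and put $r=C_0\log(2/\varepsilon)/n$. By \eqref{eq:drift}, on this event,
\[
D_n(\theta,\theta^*)\ge\tfrac12(P\phi_\theta-\Delta')-\tfrac12\pen(\theta)-r
\qquad\text{for all }\theta\in\Theta .
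\]

\noindent\textit{Step 3, conclusion.} Antisymmetry of $D_n$ gives
$\crit(\theta^*)\le\Delta'+r+\pen(\theta^*)$. Taking $\theta'=\theta^*$ in the supremum
gives
\[
\crit(\tilde\theta)\ge\tfrac12(P\phi_{\tilde\theta}-\Delta')
+\tfrac12\pen(\tilde\theta)-r-\pen(\theta^*).
\]
Hence $P\phi_{\tilde\theta}+\pen(\tilde\theta)\le3\Delta'+4r+4\pen(\theta^*)+2/n$, which
proves both parts.
\end{proof}

\subsection{Proof for the exact upper bound}

From now on $n$ is large. Under Assumption \ref{as:regime} we have $d/s\to\infty$. Also
$\Gamma(s)\ge\Gamma(j)\sim j\log d$ for every fixed $j$. Therefore
\begin{equation}\label{eq:small}
s+\log n+B^2=o(k).
\end{equation}
We often use that $\log w$ is increasing and $1$-Lipschitz.

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
We argue along an arbitrary sequence of admissible laws, which gives uniformity. Constants
$c,C$ may depend on $A,H_4,\eta$ and on the bound on $K/k$. The constant $C_A$ depends on
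$A$ only.

\medskip\noindent\textit{Step 1, the pilot.} Put $\delta^*=\theta^*-\tilde\theta$ and
$z=X^\top\delta^*$. We show that, with probability tending to one,
\begin{equation}\label{eq:pilot}
|\tilde S|\le Cs,\qquad\|\delta^*\|^2\le C\tau_* .
\end{equation}
Apply Theorem \ref{thm:rate}(ii) with $\varepsilon=e^{-k}$. The first bound follows because
$\Gamma$ is increasing and $\Gamma(Cs)/\Gamma(s)\to C$. For the second, use
$V(\mu^*e^{-z})\le V(\mu^*)\max(1,e^{-2z})$ and
$(e^{-z}-1)^2\ge\frac14\max(1,e^{-2z})(z^2\wedge1)$. These give
\[
\frac{(\mu_{\tilde\theta}-\mu^*)^2}{W(\mu_{\tilde\theta},\mu^*)}
\ge\frac1{64}\min\{1,\,w(X^\top\theta^*)(z^2\wedge1)\}.
\]
Let $Z^*=X^\top\theta^*/B$ and $p_0=\P(Z^*\ge1)$. Write $z=b_1Z^*+b_2G$, where $G$ is an
independent standard normal variable and $b_1^2+b_2^2=\|\delta^*\|^2$. For each value
$Z^*\ge1$, we have $|z|\ge\|\delta^*\|$ with conditional probability at least $p_0$.
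Moreover $\E f(Z^*)\1_{Z^*\ge1}\ge p_0\,\E f(Z^*)$ for nondecreasing $f$. The expectation
of the last display over $X$ is thus at least $p_0^2\,m_B(\|\delta^*\|^2\wedge1)/64$. So
$m_B(\|\delta^*\|^2\wedge1)\le C\xi$, and Lemma \ref{lem:I} gives \eqref{eq:pilot}.

The pilot is independent of the first $N$ observations. We may therefore treat it as a
deterministic sequence satisfying \eqref{eq:pilot}. In particular $\tilde B=B+o(1)>0$. Let
$S^*$ be the support of $\theta^*$ and $J=S^*\cup\tilde S$. Then $|J|\le Cs$, and both
$\delta^*$ and $u$ lie in $\R^J$.

\medskip\noindent\textit{Step 2, linearization.} Let $\Omega=\{|z|\le\tau_*^{1/3}\}$. By
\eqref{eq:pilot} and Lemma \ref{lem:I}(b), $\P(\Omega^c)\le2\exp(-c\xi^{-1/3})$, which is
smaller than any power of $\xi$. The quantities $\log\{1+\tau w(X^\top\tilde\theta)\}$ and
$\log\{1+\tau w(X^\top\theta^*)\}$ have ratio $1+o(1)$ on $\Omega$, and always differ by at
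most $|z|$. In the rest of this proof we write $I=I_{\tilde B}$ and $m=m_{\tilde B}$. We
have just shown that
\begin{equation}\label{eq:Itilde}
I(\tau_*)=(1+o(1))\,\xi .
\end{equation}
By Lemma \ref{lem:I}(a), $I(\tau)\asymp\xi$ implies $\tau\asymp\tau_*$ and
$m(\tau)\asymp\xi$. Likewise $m(\tau)=O(\xi)$ implies $\tau=O(\tau_*)$. Since
$1/v_i=w(\tilde BZ_i)$, we have $\E L(\tau)=NI(\tau)$ and $\E a_i(\tau)=m(\tau)$.

Dropping the index $i$, write $U=z+\zeta+r$, where
\[
\zeta=\frac{Y-\mu^*}{\mu_{\tilde\theta}}\1_\Omega,\qquad
r=e^z-1-z+\frac{Y-\mu^*}{\mu_{\tilde\theta}}\1_{\Omega^c}.
\]
As $V(\mu^*)/\mu_{\tilde\theta}^2\le ve^{2|z|}$ and $1/\mu_{\tilde\theta}\le v$,
\begin{equation}\label{eq:noise}
\E(\zeta|X)=0,\qquad\E(\zeta^2|X)\le(1+o(1))\,v,\qquad\E(\zeta^4|X)\le C(v^2+v^3).
\end{equation}
Also $\E(r^2|X)\le\tau_*^{4/3}+(1+v)e^{2|z|}\1_{\Omega^c}$. We have
$\E v^{-2}\le e^{2\tilde B^2}\le\xi^{-C}$. By the Cauchy--Schwarz inequality,
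$\E(1+1/v)e^{2|z|}\1_{\Omega^c}$ is thus smaller than any power of $\xi$. Since
$\tau_*\ge\xi^C$, and $\E(v+\tau)^{-1}\ge c$ for $\tau\le1$, it follows that
\begin{equation}\label{eq:rem}
\E\{a(\tau)r^2\}\le2\tau_*^{4/3}m(\tau)\qquad(0<\tau\le1).
\end{equation}

\noindent\textit{Step 3, the criterion on $\R^J$.} Put $\alpha=\eta/12$. Define a grid
$t_0<t_1<\cdots$ by $I(t_l)=\alpha(1+\alpha)^l\xi$, and let $\bar\tau$ be the first grid
point with $I(\bar\tau)\ge100\xi/\eta$. There are boundedly many grid points up to
$\bar\tau$, all of order $\tau_*$, and
\begin{equation}\label{eq:sum}
\sum_{l\ge0}\frac1{NI(t_l)}\le\frac Ck .
\end{equation}
Let $Q_0=Q(\delta^*,t_0)$. We claim that, with probability tending to one, for all grid
points $t$ and all $h\in\R^J$,
\begin{gather}
|L(t)-NI(t)|\le\alpha NI(t),\qquad L'(\bar\tau)\ge ck/\tau_*,\label{eq:L}\\
Q(\delta^*+h,t)-Q_0\ge-NtI'(t)-\alpha NI(t)
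+(1-\alpha)NI'(t)\|h_\perp\|^2\1_{t\le\bar\tau}.\label{eq:Q}
\end{gather}
The first bound in \eqref{eq:L} follows from Chebyshev's inequality, Lemma
\ref{lem:I}(c), \eqref{eq:sum} and \eqref{eq:small}. For grid points $t\le\bar\tau$,
Chebyshev's inequality also gives
\begin{equation}\label{eq:ess}
2tL'(t)=\sum_ia_i(t)=(1+o_P(1))Nm(t)\asymp k,
\end{equation}
which proves the second bound.

For \eqref{eq:Q}, write $a_i=a_i(t)$, $\omega_i=1/(v_i+t)$ and
$D_i=1/(v_i+t_0)-\omega_i\in[0,a_i/v_i]$. Then
\begin{equation}\label{eq:expand}
2\{Q(\delta^*+h,t)-Q_0\}=-\sum_iD_i(\zeta_i+r_i)^2
-2\sum_i\omega_i(\zeta_i+r_i)X_i^\top h+\sum_i\omega_i(X_i^\top h)^2 .
\end{equation}
Both $\sum D_ir_i^2$ and $\sum\omega_ir_i^2$ are at most $\sum r_i^2/(v_i+t_0)$, which is
$o_P(k)$ by \eqref{eq:rem}. We treat the three sums in \eqref{eq:expand} in turn.

By \eqref{eq:noise} and $a_iv_i\le t$, the sum $\sum a_i\zeta_i^2/v_i$ has mean at most
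$(1+o(1))Nm(t)$ and variance at most $CN(1+t)m(t)$. Recall that $m\le2I$. By
\eqref{eq:sum}, the sum is at most $Nm(t)+\frac\alpha2NI(t)$ for all grid points
$t\le\sqrt k$, except with probability $O(k^{-1/2})$. The same bound holds for all
$t>\sqrt k$ with probability tending to one, because $\sum\zeta_i^2/v_i=O_P(N)$ and
$I(\sqrt k)\to\infty$. Minkowski's inequality now gives, at all grid points,
\[
\sum_iD_i(\zeta_i+r_i)^2\le Nm(t)+\alpha NI(t)=2NtI'(t)+\alpha NI(t).
\]

Let $\Pi_t$ be the orthogonal projection of $\R^N$ onto
$\{(\sqrt{\omega_i}X_i^\top h)_i:h\in\R^J\}$. Given the design, the variables
$\sqrt{\omega_i}\zeta_i$ are independent and centred, with variance at most $2$. Hence
$\E\|\Pi_t(\sqrt{\omega_i}\zeta_i)_i\|^2\le2|J|=o(k)$. Put
$G_t=\|\Pi_t(\sqrt{\omega_i}(\zeta_i+r_i))_i\|^2$. By \eqref{eq:sum} and Markov's
inequality, $G_t=o_P(NI(t))$ uniformly over the grid. The middle term of
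\eqref{eq:expand} is at least
\[
-\frac2\alpha G_t-\frac\alpha2\sum_i\omega_i(X_i^\top h)^2 .
\]

Finally let $t\le\bar\tau$. Write $X_{i,J}=Z_iu+X_i^\perp$. The $X_i^\perp$ are standard
Gaussian vectors in $\R^J\cap u^\perp$, independent of all $(Z_i,a_i)$. Minimizing over
$u^\top h$ gives
\[
\sum_ia_i(X_i^\top h)^2\ge\sum_ia_i(h_\perp^\top X_i^\perp)^2
-\|h_\perp\|^2\,\frac{\|\sum_ia_iZ_iX_i^\perp\|^2}{\sum_ia_iZ_i^2}.
\]
The last ratio has mean at most $|J|=o(k)$. By Lemma \ref{lem:std}(b) and \eqref{eq:ess},
uniformly in $h$,
\[
\sum_i\omega_i(X_i^\top h)^2\ge(1-o_P(1))\,2NI'(t)\|h_\perp\|^2 .
\]
Inserting the three estimates in \eqref{eq:expand} proves \eqref{eq:Q}.

\medskip\noindent\textit{Step 4, the posterior restricted to $\R^J$.} Let $\tau\ge0$, and
let $t$ be the smallest grid point with $t\ge\tau$. Then $Q(\cdot,\tau)\ge Q(\cdot,t)$.
Also $L(\tau)\ge(1-2\alpha)NI(t)-\alpha k$, by \eqref{eq:L} if $t>t_0$ and trivially if
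$t=t_0$. Our choice of $\alpha$ ensures that
$(\lambda-\eta/4)(1-2\alpha)-\lambda^2\alpha\ge\lambda^2$. With
$q=(1-\alpha)\|h_\perp\|^2\1_{\tau\le\bar\tau}$, inequality \eqref{eq:Q} and the concavity
of $I$ give
\begin{align}
\Lambda(\delta^*+h,\tau)-\lambda^2Q_0
&\ge\frac\eta4L(\tau)+\lambda^2N\{I(t)+(q-t)I'(t)\}-\alpha k\nonumber\\
&\ge\frac\eta4L(\tau)+\lambda^2NI(q)-\alpha k.\label{eq:num}
\end{align}

Next we bound
$\mathcal Z_J=\int\1_{T\subset J}\,e^{-\Lambda}\,\mathrm d\pi\,\mathrm d\tau$ from below.
Restrict the integral to
\[
T=S^*,\qquad\tau\in[t_0,2t_0],\qquad\varsigma\in[\varsigma_0,2\varsigma_0],
\qquad\text{where }\varsigma_0^2=\tau_*/\sqrt{k(s+\log n)}.
\]
The normalizing constant of the prior on $T$ is at most $2$, so
$\pi(T=S^*)\ge2^{-s-1}e^{-k}$. Both $t_0$ and $\varsigma_0$ exceed $n^{-C}=e^{-o(k)}$. On
this region, $L(\tau)\le2L(t_0)\le3\alpha k$ and $Q(\delta,\tau)\le Q(\delta,t_0)$. Apply
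Lemma \ref{lem:std}(c), comparing $\mathcal N(0,\varsigma^2I_J)$ with
$\mathcal N(\delta^*,\varsigma^2I_J)$:
\[
-\log\int e^{-\lambda^2Q(\delta,t_0)}\mathcal N(0,\varsigma^2I_J)(\mathrm d\delta)
\le\lambda^2Q_0+\frac{\varsigma^2}{2t_0}\sum_ia_i(t_0)\|X_{i,J}\|^2
+\frac{\|\delta^*\|^2}{2\varsigma^2}.
\]
Splitting at $Z_i^2=4\log n$ shows that
\[
\E\,a_i(t_0)\|X_{i,J}\|^2=\E\,a_i(t_0)(|J|-1+Z_i^2)\le C(s+\log n)\xi .
\]
The last two terms of the previous bound are therefore
$O_P(\sqrt{k(s+\log n)})=o_P(k)$. With probability tending to one,
\begin{equation}\label{eq:den}
\mathcal Z_J\ge\exp\{-\lambda^2Q_0-(1+4\alpha)k\}.
\end{equation}

Let $\mathcal B$ be the set of pairs $(\delta^*+h,\tau)$, $h\in\R^J$, such that
\[
\tau>\bar\tau\qquad\text{or}\qquad
\lambda^2NI\big((1-\alpha)\|h_\perp\|^2\big)>(1+6\alpha)k .
\]
By \eqref{eq:L}, $\eta L(\bar\tau)/8\ge3k$. So on $\mathcal B$ the right side of
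\eqref{eq:num} is at least $\eta L(\tau)/8+(1+5\alpha)k$. With probability tending to one,
at least $N/3$ of the $v_i$ are at most $1+A$, and then
$\int_0^\infty e^{-\eta L(\tau)/8}\mathrm d\tau\le1$. Together with \eqref{eq:den}, this
yields
\begin{equation}\label{eq:bad}
\mathcal Z_J^{-1}\int_{\mathcal B}\1_{T\subset J}\,e^{-\Lambda}\,\mathrm d\pi\,\mathrm d\tau
\le e^{-\alpha k}.
\end{equation}
Outside $\mathcal B$ we have $I((1-\alpha)\|h_\perp\|^2)\le(1+6\alpha+o(1))\lambda^{-3}\xi$.
By \eqref{eq:Itilde} and Lemma \ref{lem:I}(a), this implies
$\|h_\perp\|^2\le(1+C_A\eta)\tau_*$.

\medskip\noindent\textit{Step 5, integrating out the other covariates.} Let $\mathcal G$ be
generated by $(X_{i,J},Y_i)_{i\le N}$. The quantities $L$ and $\mathcal Z_J$, and the
events \eqref{eq:L} and \eqref{eq:bad}, are $\mathcal G$-measurable. By Assumption
\ref{as:gauss}, the $X_{i,J^c}$ are independent of $\mathcal G$. Fix $(\delta,\tau)$ and
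put $b=\|\delta_{J^c}\|^2$ and $\tau'=\tau+\lambda^2b$. For $g\sim\mathcal N(0,b)$,
\[
\E\exp\Big\{-\frac{\lambda^2(x-g)^2}{2(v+\tau)}\Big\}
=\Big(\frac{v+\tau}{v+\tau'}\Big)^{1/2}\exp\Big\{-\frac{\lambda^2x^2}{2(v+\tau')}\Big\}.
\]
Multiplying over $i$ gives the exact identity
\begin{equation}\label{eq:key}
\E\big[e^{-\Lambda(\delta,\tau)}\,\big|\,\mathcal G\big]
=e^{-\Lambda(\delta_J,\tau')}\,e^{-\eta\{L(\tau')-L(\tau)\}}.
\end{equation}
Let $\mathcal F$ be the nonrandom set of $(\delta,\tau)$ with
$(\delta_J,\tau')\in\mathcal B$ or $b>\eta\tau_*$. If $\tau'\le\bar\tau$ and
$b>\eta\tau_*$, concavity of $L$ and \eqref{eq:L} give
$L(\tau')-L(\tau)\ge\lambda^2bL'(\bar\tau)\ge ck$. On $\mathcal F$, the last factor in
\eqref{eq:key} is thus at most $\1_{\mathcal B}(\delta_J,\tau')+e^{-ck}$.

For $T_0\subset J$, the prior satisfies
\[
\frac{\pi(T\cap J=T_0)}{\pi(T=T_0)}\le\sum_{j\ge0}\binom{|T_0|+j}j2^{-j}=2^{|T_0|+1}.
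\]
Hence the prior law of $\delta_J$ is at most $2^{|J|+1}$ times the restriction of $\pi$ to
$\{T\subset J\}$. The normalizing constant of $\hat\rho$ is at least $\mathcal Z_J$. For
fixed $\delta$, the shift $\tau\mapsto\tau'$ preserves Lebesgue measure. Integrating
\eqref{eq:key} over $\mathcal F$ therefore gives, on the events \eqref{eq:L} and
\eqref{eq:bad},
\[
\E\{\hat\rho(\mathcal F)\,|\,\mathcal G\}\le2^{|J|+1}(e^{-\alpha k}+e^{-ck})\to0 .
\]
Consequently, with probability tending to one, the posterior draw satisfies
\begin{equation}\label{eq:perp}
\|\delta_\perp-\delta^*_\perp\|^2=\|(\delta_J-\delta^*)_\perp\|^2+b\le(1+C_A\eta)\tau_* .
\end{equation}

\noindent\textit{Step 6, the direction $u$ and the risk.} Put $\gamma^*=u^\top\delta^*$,
$\check a_i=a_i(\check\tau)$ and $D=\sum\check a_iZ_i^2$. Since
$m(\check\tau)=K/N=O(\xi)$, we have $\check\tau=O(\tau_*)$. The sum
$\sum\check a_i\1_{Z_i\ge1}$ has mean at least $p_0K$ and variance at most its mean. So
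$D\ge p_0K/2$ with probability tending to one. Now
\[
\hat\gamma-\gamma^*=\frac1D\sum_i\check a_iZ_i(X_i^\top\delta^*_\perp+\zeta_i)
+\frac1D\sum_i\check a_iZ_ir_i .
\]
Given the $Z_i$, the first term is centred. Its variance is at most $C\tau_*/D$, because
$\check a_i\le1$ and $\check a_iv_i\le\check\tau$. The square of the second term is at most
$\sum\check a_ir_i^2/D$, which is $O_P(\tau_*^{4/3})$ by \eqref{eq:rem}. Since $B^2=o(K)$
and $B^2\tau_*^{1/3}\to0$,
\begin{equation}\label{eq:par}
(1+B^2)(\hat\gamma-\gamma^*)^2=o_P(\tau_*).
\end{equation}
Let $q=\|\hat\theta-\theta^*\|^2$ and $p=\langle\theta^*,\hat\theta-\theta^*\rangle$. By
\eqref{eq:perp} and \eqref{eq:par},
\[
q\le(1+C_A\eta+o_P(1))\tau_*,\qquad
p=\tilde B(\hat\gamma-\gamma^*)+\langle\delta^*,\hat\theta-\theta^*\rangle
=o_P(\sqrt{\tau_*}).
\]
The Gaussian moment generating function gives
\[
R(\hat\theta)-R^*=\E_X(\mu_{\hat\theta}-\mu^*)^2
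=e^{2B^2}\big\{(e^{2p+q/2}-1)^2+e^{4p+q}(e^q-1)\big\}
=e^{2B^2}\{q+o_P(\tau_*)\}.
\]
Increasing $C_A$ by one finishes the argument.
\end{proof}

\subsection{Proof for the lower bound}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Since $\varepsilon$ is arbitrary, it suffices to obtain the factor $(1-\varepsilon)^4$. Put
$\tau=(1-\varepsilon)\tau_*$. By Lemma \ref{lem:I}(a), $I_B(\tau)\le(1-2\nu)\xi$ for a fixed
$\nu\in(0,1/2)$.

Let $s'=s-1$ and $M=\lfloor(d-1)/s'\rfloor$, so that $M\to\infty$ and $s'\log M\sim k$.
Take $s'$ disjoint blocks of size $M$ in $\{2,\dots,d\}$. Let $\delta$ have one entry
$\sqrt{\tau/s'}$ in each block, at independent uniform positions, and zeros elsewhere. Put
$B'=\sqrt{B^2-\tau}$ and $\theta^*=(B',0,\dots,0)+\delta$. Then $\|\theta^*\|_0=s$ and
$\|\theta^*\|=B$. Below, $\P$ includes the draw of $\delta$.

Let $p(y|x)$ be the NB probability function with mean $e^x$, and let
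$\bar p(y|x)=\E\,p(y|B'x+\sqrt\tau G)$ with $G\sim\mathcal N(0,1)$. For $g\in\R^n$, define
\[
F(g)=\prod_{i\le n}\frac{p(Y_i|B'X_{i1}+\sqrt\tau g_i)}{\bar p(Y_i|X_{i1})},
\qquad\text{and put}\quad g_\delta=(X_i^\top\delta/\sqrt\tau)_{i\le n}.
\]
The function $F$ has integral one under $\mathcal N(0,I_n)$. Let $\mathbb Q$ be the law with
the same design and with $Y_i\sim\bar p(\cdot|X_{i1})$. Given $\delta$, the data have
density $F(g_\delta)$ with respect to $\mathbb Q$. Their marginal density is
$\mathcal Z=M^{-s'}\sum_{\delta'}F(g_{\delta'})$.

\medskip\noindent\textit{Step 1, the information density.} We show that
\begin{equation}\label{eq:info}
\log F(g_\delta)\le nI_B(\tau)+o_P(k).
\end{equation}
Fix $\delta$ and consider one observation. Write $G=X^\top\delta/\sqrt\tau$,
$x=B'X_1+\sqrt\tau G$, $\mu=e^x$, $w=w(x)$ and $l=\log p(Y|\cdot)$. Here $X_1$ denotes the
first coordinate. Direct differentiation gives
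\[
S:=l'(x)=\frac{Y-\mu}{1+\kappa\mu},\qquad-l''(x)=w(1+\kappa S),\qquad|l'''|\le|l''|.
\]
Therefore $l(x)-l(x+y)\le-Sy+\frac12w(1+\kappa S)y^2e^{|y|}$ for all $y$. Given $X$,
\begin{equation}\label{eq:score}
\E S=0,\qquad\E S^2=w,\qquad0\le\E S^3\le2w,\qquad
\E e^{tS}\le e^{4wt^2}\quad(|t|\le\tfrac14).
\end{equation}
Indeed, the third central moment of $Y$ is $V(\mu)(1+2\kappa\mu)$. For
$y=t/(1+\kappa\mu)$, the NB moment generating function gives
$\log\E e^{yY}\le\mu(e^y-1)+\kappa\mu^2(e^y-1)^2\le\mu y+4V(\mu)y^2$.

Put $b=\tau w$, $a=b/(1+b)$ and $\sigma=\sqrt\tau S$. Let $\chi$ be normal with mean
$(\sigma-G)/(1+b)$ and variance $1/(1+b)$. Apply Lemma \ref{lem:std}(c) to the Gaussian
integral defining $\bar p$, with the law of $G+\chi$ as comparison. This gives
\begin{align*}
\log\frac{p(Y|x)}{\bar p(Y|X_1)}
&\le\E_\chi\Big\{-\sigma\chi+\frac b2(1+\kappa S)\chi^2e^{\sqrt\tau|\chi|}\Big\}
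+\frac12\big\{(G+\E_\chi\chi)^2-a+\log(1+b)\big\}\\
&=\tfrac12\log(1+b)+\mathcal R_1+\mathcal R_2,
\end{align*}
where
\[
\mathcal R_1=\frac{bG^2+2\sigma G-\sigma^2}{2(1+b)}
+\frac{a\kappa S}2\Big\{1+\frac{(\sigma-G)^2}{1+b}\Big\},\qquad
\mathcal R_2=\frac b2(1+\kappa S)\,\E_\chi\chi^2(e^{\sqrt\tau|\chi|}-1).
\]
We have $\kappa w\le1$ and $\kappa\le A$. So by \eqref{eq:score}, every fixed conditional
moment of $\kappa S$ is bounded. Next, $\sigma_0=\sigma/\sqrt{1+b}$ satisfies
$\E(e^{t\sigma_0}|X)\le e^{4at^2}$ for $|t|\le1/(4\sqrt\tau)$. Its fixed exponential moments
are therefore bounded, and $\E(\sigma_0^4|X)\le24\,\E(\cosh\sigma_0-1|X)\le Ca$. Finally,
$\sqrt{1+b}\,\chi$ is normal with variance one and mean at most $|\sigma_0|+|G|$ in absolute
value. These facts, \eqref{eq:score} and the Cauchy--Schwarz inequality yield
\begin{gather*}
\big|\E(\mathcal R_1|X)-\tfrac a2(G^2-1)\big|\le C\sqrt\tau\,a(1+|G|),\\
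\E(\mathcal R_1^2|X)\le Ca(1+G^4),\qquad
\E(|\mathcal R_2|\,|X)\le C\sqrt\tau\,ae^{2|G|}.
\end{gather*}

Let $a_0$ be the value of $a$ with $x$ replaced by $B'X_1$. It is independent of $G$, and
$|\log(a/a_0)|\le\sqrt\tau|G|$. Hence $\E a_0\le C\E a=Cm_B(\tau)\le C\xi$, and
$\E a(G^2-1)=\E(a-a_0)(G^2-1)=O(\sqrt\tau\xi)$. It follows that
$|\E\mathcal R_1|+\E|\mathcal R_2|=O(\sqrt\tau\xi)$ and $\E\mathcal R_1^2=O(\xi)$. Summed
over the sample, both remainders are $o_P(k)$. Since $x\sim\mathcal N(0,B^2)$, the sum of the
terms $\frac12\log(1+b)$ has mean $nI_B(\tau)$. By Lemma \ref{lem:I}(c), its variance is at
most $B^2k=o(k^2)$. This proves \eqref{eq:info}.

\medskip\noindent\textit{Step 2, posterior draws have small overlap.} Let $\delta'$ be drawn
from the Bayes posterior. Given the data, $\delta$ and $\delta'$ are independent with the
same law. We show that
\begin{equation}\label{eq:overlap}
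\P(\delta\text{ and }\delta'\text{ agree in at least }\varepsilon s'\text{ blocks})\to0 .
\end{equation}
Put $\bar F=F\1\{F\le M^{(1-\nu)s'}\}$. By \eqref{eq:info}, $F$ equals $\bar F$ at both
$g_\delta$ and $g_{\delta'}$ with probability tending to one. Also
$\P(\mathcal Z<e^{-s'})\le e^{-s'}$. For a set $\mathcal A$ of blocks, let
$\Sigma_{\mathcal A}$ be the sum of $M^{-s'}\bar F(g_{\delta''})$ over the $\delta''$ that
agree with $\delta$ exactly on $\mathcal A$. Since $\min(1,\sum x_j)\le\sum x_j^\nu$ for
$x_j\ge0$, the probability in \eqref{eq:overlap} is at most
\begin{equation}\label{eq:frac}
o(1)+e^{s'}\sum_{|\mathcal A|\ge\varepsilon s'}
\E_{\mathbb Q}\{\bar F(g_\delta)\Sigma_{\mathcal A}^\nu\}.
\end{equation}
By symmetry, $\delta$ may be regarded as fixed here.

Let $\varrho^2=|\mathcal A|/s'$. Let $g_{\mathcal A}$ be the sum of the design columns that
$\delta$ selects in $\mathcal A$, divided by $\sqrt{|\mathcal A|}$. Under $\mathbb Q$, the
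function $\bar F$ is independent of columns $2,\dots,d$. Averaging over the columns outside
the support of $\theta^*$ shows that $\Sigma_{\mathcal A}$ has conditional mean at most
$M^{-|\mathcal A|}\mathsf T_\varrho\bar F(g_{\mathcal A})$, with $\mathsf T_\varrho$ as in
Lemma \ref{lem:std}(d). The conditional mean of $\bar F(g_\delta)$, given $\bar F$ and
$g_{\mathcal A}$, is $\mathsf T_\varrho\bar F(g_{\mathcal A})$. Jensen's inequality and
hypercontractivity give
\[
\E_{\mathbb Q}\{\bar F(g_\delta)\Sigma_{\mathcal A}^\nu\}
\le M^{-\nu|\mathcal A|}\,\E_{\mathbb Q}\|\mathsf T_\varrho\bar F\|_{1+\nu}^{1+\nu}
\le M^{-\nu|\mathcal A|}\,\E_{\mathbb Q}\|\bar F\|_{1+\nu\varrho^2}^{1+\nu}.
\]
From $\|\bar F\|_1\le1$ and $\|\bar F\|_\infty\le M^{(1-\nu)s'}$ we get
$\|\bar F\|_{1+\nu\varrho^2}\le M^{\nu(1-\nu)|\mathcal A|}$. The last display is thus at most
$M^{-\nu^3|\mathcal A|}$. So \eqref{eq:frac} is at most
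$o(1)+(2eM^{-\nu^3\varepsilon})^{s'}$, which tends to zero.

\medskip\noindent\textit{Step 3, arbitrary predictors.} Let $f_\delta$ be the regression
function under $\delta$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathcal N(0,I_d))$. Then
$R(\hat f)-R^*=\|\hat f-f_\delta\|_2^2$. If $\delta$ and $\delta'$ agree in
$j<\varepsilon s'$ blocks, then
\[
\|f_\delta-f_{\delta'}\|_2^2=2e^{2B^2}\{1-e^{-(1-j/s')\tau}\}
\ge2(1-\varepsilon)^2e^{2B^2}\tau .
\]
Take $q=\lceil1/\varepsilon\rceil$ vectors $\delta^{(1)},\dots,\delta^{(q)}$ whose pairwise
overlaps are all this small. For every $f$,
\[
\frac1q\sum_j\|f-f_{\delta^{(j)}}\|_2^2
\ge\frac1{2q^2}\sum_{j\ne l}\|f_{\delta^{(j)}}-f_{\delta^{(l)}}\|_2^2
\ge(1-\varepsilon)^4e^{2B^2}\tau_*=:r .
\]
So they cannot all lie in the set $\{\delta:\|\hat f-f_\delta\|_2^2<r\}$. Let $\mathsf p$ be
the posterior mass of this set. Applying \eqref{eq:overlap} to each pair among $q$
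independent posterior draws gives $\E\mathsf p^q\to0$, uniformly in $\hat f$. Hence
$\P\{R(\hat f)-R^*<r\}=\E\mathsf p\to0$ uniformly in $\hat f$, as required.
\end{proof}

\subsection{Proof for the explicit values}

\begin{proof}[\bf Proof of Proposition \ref{prop:explicit}]
Let $\tau^\circ$ be the claimed value and fix $x>0$. As $I_B$ is increasing, it suffices to
show that $I_B(x\tau^\circ)/\xi$ tends to a fixed positive power of $x$. For fixed
$\kappa>0$, we have $w\le1/\kappa$ and $\tau^\circ\to0$, so the limit is $x$.

Let $\kappa=0$ and $\phi(y)=\log(1+y)/y$. A Gaussian change of measure gives
\[
I_B(\tau)=\tfrac12\tau e^{B^2/2}\,\E\phi(\tau e^{B^2+BZ}).
\]
Take $\tau=x\tau^\circ$. If $\beta<1$, the argument of $\phi$ tends to zero, and the
expectation tends to $1$. If $B=B_c$, the argument is $4xe^{BZ}$, and the expectation tends
to $1/2$. In both cases the limit is $x$.

For $\beta>1$, put $D=\sqrt{8/\pi}\,B_c\sin(\pi/\beta)$. Then $x\tau^\circ=e^{-Bz}$ with
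$z=B_c-\log(Dx^{1/\beta})/B_c$. The standard normal density satisfies
$\varphi(z)\sim\xi Dx^{1/\beta}/\sqrt{2\pi}$. Since $z/B\to1/\beta\in(0,1)$, dominated
convergence gives
\[
I_B(e^{-Bz})=\frac{\varphi(z)}{2B}\int_\R\log(1+e^y)\,e^{-yz/B-y^2/(2B^2)}\,\mathrm dy
\sim\frac{\varphi(z)}{2B}\,\frac{\pi\beta}{\sin(\pi/\beta)}\sim x^{1/\beta}\xi .\qedhere
\]
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:I}
Let Assumption \ref{as:regime} hold and let $b^2\le2A\log(1/\xi)$. For large $n$, the
following hold with constants depending only on $A$.

(a) We have $m_b\le2I_b$. If $m_b(\tau')\le\sqrt\xi$, then $m_b(\tau')\ge2c_AI_b(\tau')$ and
\[
(\tau'/\tau)^{c_A}\le I_b(\tau')/I_b(\tau)\le\tau'/\tau\qquad(0<\tau\le\tau').
\]

(b) We have $\frac14\log\{1+\tau/(1+A)\}\le I_b(\tau)\le\frac12\tau e^{b^2/2}$. In
particular, $\xi^C\le\tau_*\le C\xi$.

(c) $\Var\log\{1+\tau w(bZ)\}\le2b^2I_b(\tau)$.
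\end{lemma}

\begin{proof}
(a) The two upper bounds follow from concavity. For $y\ge0$ we have
$\log(1+y)\le2y/(1+y)+\log_+y$. Take $y=\tau'w(bZ)$, so that
$\P(y\ge1)\le2m_b(\tau')\le2\sqrt\xi$. If this probability is positive, then
$\{y\ge1\}=\{Z\ge z_0\}$ with $z_0^2\ge c\log(1/\xi)$. Since $\log w$ is $1$-Lipschitz,
\[
\E\log_+y\le b\,\E(Z-z_0)_+\le\frac b{z_0}\P(Z\ge z_0)\le Cm_b(\tau').
\]
This proves $m_b(\tau')\ge2c_AI_b(\tau')$. As $m_b$ is increasing, it follows that
$\mathrm d\log I_b/\mathrm d\log\tau\ge c_A$ on $(0,\tau']$. Integrating gives the remaining
bound.

(b) Use $w(x)\ge1/(1+A)$ for $x\ge0$, and $w(x)\le e^x$.

(c) The derivative in $Z$ is at most $b\tau w/(1+\tau w)$ in absolute value. The Gaussian
Poincar\'e inequality $\Var f(Z)\le\E f'(Z)^2$ \cite{BLM} bounds the variance by
$b^2m_b(\tau)$.
\end{proof}

The last lemma collects standard facts.

\begin{lemma}\label{lem:std}
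(a) An arrangement of $M\ge j$ hyperplanes in $\R^j$ has at most
$\sum_{i\le j}2^i\binom Mi\le(2eM/j)^j$ faces, counting all dimensions.

(b) Let $G_i$ be independent standard Gaussian vectors in a space of dimension at most $p$,
and let $a_i\in[0,1]$. With probability at least $1-2e^{-p}$,
\[
\Big\|\sum_ia_i(G_iG_i^\top-\mathrm{Id})\Big\|_{\rm op}
\le C\Big\{\Big(p\sum_ia_i\Big)^{1/2}+p\Big\}.
\]

(c) For probability measures $\rho,\pi$ and a $\rho$-integrable function $f$,
\[
-\log\int e^{-f}\mathrm d\pi\le\int f\,\mathrm d\rho+\mathrm{KL}(\rho\|\pi).
\]

(d) Let $\mathsf T_\varrho f(g)=\E f(\varrho g+\sqrt{1-\varrho^2}\,G)$, with
$G\sim\mathcal N(0,I_n)$ and $\varrho\in[0,1]$. For $\nu>0$, and norms taken under
$\mathcal N(0,I_n)$, we have $\|\mathsf T_\varrho f\|_{1+\nu}\le\|f\|_{1+\nu\varrho^2}$.
\end{lemma}

\begin{proof}
For (a), adding one hyperplane shows that the maximal number of faces satisfies
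$F(M,j)\le F(M-1,j)+2F(M-1,j-1)$. Part (b) is Bernstein's inequality for weighted
chi-square sums, combined with a $1/4$-net of the sphere of size $9^p$; see
\cite[Chapters 2 and 4]{Ver}. Part (c) is Jensen's inequality. Part (d) is Nelson's
hypercontractivity theorem \cite{Nel}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax
estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory} 62, 3721--3730.

\bibitem{AL} Alquier, P. and Lounici, K. (2011). PAC-Bayesian bounds for sparse regression
estimation with exponential weights. \emph{Electron. J. Stat.} 5, 127--145.

\bibitem{AC} Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression.
\emph{Ann. Statist.} 39, 2766--2794.

\bibitem{BB} Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory
and applications. \emph{Ann. Statist.} 46, 3767--3804.

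\bibitem{BC} Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in
exponential families. arXiv:2011.01657.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem{Der} Derrida, B. (1981). Random-energy model: an exactly solvable model of
disordered systems. \emph{Phys. Rev. B} 24, 2613--2626.

\bibitem{GGWM} Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax
risk of sparse linear regression. arXiv:2405.05344.

\bibitem{Lap} Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian
noise channels. \emph{IEEE Trans. Inform. Theory} 42, 1520--1529.

\bibitem{LR} Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum
likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

\bibitem{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss:
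localization through offset Rademacher complexity. \emph{Proc. COLT}.

\bibitem{LBM} Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits
of learning a sparse rule. arXiv:2006.11313.

\bibitem{Mai} Mai, T. T. (2024). High-dimensional prediction for count response via sparse
exponential weights. arXiv preprint, October 2024.

\bibitem{MN} McCullagh, P. and Nelder, J. A. (1989). \emph{Generalized Linear Models},
2nd ed. Chapman \& Hall.

\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021).
Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem{Nel} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12,
211--227.

\bibitem{RST} Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy,
minimax regret and minimax risk. \emph{Bernoulli} 23, 789--824.

\bibitem{RXZ} Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in
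sparse linear regression. arXiv:1903.05046.

\bibitem{RT} Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal
rates of sparse estimation. \emph{Ann. Statist.} 39, 731--771.

\bibitem{ScC} Scarlett, J. and Cevher, V. (2017). Limits on support recovery with
probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory}
63, 593--620.

\bibitem{SC} Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and
asymptotically minimax. \emph{Ann. Statist.} 44, 1038--1068.

\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.

\bibitem{ZA} Zilberman, O. and Abramovich, F. (2024). High-dimensional regression with a
count response. arXiv:2409.08821.

\end{thebibliography}
\end{document}
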